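# Near-Optimal Quantum Lower Bounds for Nonconvex-Strongly-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds for smooth nonconvex-strongly-convex bilevel optimization concern classical algorithms. We show that, in high dimension, quantum queries improve the best classical rates by at most logarithmic factors. With exact values, gradients and Hessian-vector products, every quantum algorithm needs $\Omega(\kappa^{7/2}\epsilon^{-2})$ sequential rounds to find an $\epsilon$-stationary point. This holds at every finite precision, with polynomially many parallel queries per round, and even when the upper-level objective is linear. With stochastic gradients, $\Omega(\kappa^{4}\sigma_f^2\epsilon^{-4}+\kappa^{11}\sigma_g^2\epsilon^{-6})$ queries are necessary, even if the algorithm chooses the noise seed in superposition.

## 1 Introduction

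This paper concerns the bilevel problem
$$
\min_{x}\ H(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y} g(x,y), \tag{1}
$$
where $f$ is smooth and possibly nonconvex, and $g$ is $L_g$-smooth and $\mu$-strongly convex in $y$. Such problems arise in meta-learning, hyperparameter selection and reinforcement learning. We write $\kappa=L_g/\mu$. Smoothness and gap parameters omitted from a bound are of order one.

Ji (2025) proved that zero-respecting methods need $\Omega(\kappa^{3/2}\epsilon^{-2})$ deterministic or $\Omega(\kappa^{5/2}\epsilon^{-4})$ stochastic oracle calls to reach an $\epsilon$-stationary point. Chen, Ji and Zhang (2026) raised the exponents of $\kappa$ to $5/2$ and $9/2$. For classical randomized algorithms, Zhang et al. (2026a) then established the rate
$$
\widetilde\Theta\big(\kappa^{7/2}\epsilon^{-2}+\kappa^4\sigma_f^2\epsilon^{-4}+\kappa^{11}\sigma_g^2\epsilon^{-6}\big). \tag{2}
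$$

These results leave open whether queries in superposition help, and their proofs do not transfer, for two reasons. First, the usual quantum arguments hide a direction by making the objective locally independent of it. The inner chains of bilevel hard instances are quadratic, so they leak information at every query. Second, the usual noise model reveals a direction with small probability $p$. Grover search finds such an event in $O(p^{-1/2})$ queries.

We overcome both obstacles with one family of instances. Our contributions are as follows.

- **Deterministic setting.** Every quantum algorithm needs $\Omega(\kappa^{7/2}\epsilon^{-2})$ rounds of exact queries (Theorem 1). This improves the main theorem of Ji (2025) by a factor $\kappa^2$ and extends it to parallel quantum algorithms. Compared with the classical lower bound of Zhang et al. (2026a), it also loses no logarithm and does not need their restriction $\rho/\mu\le\kappa^2$ on the Hessian Lipschitz constant $\rho$.

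- **Stochastic setting.** Both noise terms of (2) are lower bounds for quantum algorithms, again without logarithmic loss (Theorem 2). The domains are unconstrained, and the algorithm may choose and reuse seeds.

- **Implications.** Together with the classical upper bounds, our results show that (2) is also the dimension-free quantum query complexity. For quadratic lower-level objectives and exact oracles, the quantum complexity is $\widetilde\Theta(\kappa^{5/2}\epsilon^{-2})$.

## 2 Related Works

**Upper bound analysis.** Ghadimi and Wang (2018) analyzed methods that use second derivatives. Kwon et al. (2023) and Chen, Ma and Zhang (2025) developed fully first-order methods. Accelerating the inner loop gives $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ calls in general and $\widetilde O(\kappa^{5/2}\epsilon^{-2})$ for quadratic $g$ (Chen, Ji and Zhang, 2026).

**Classical lower bound analysis.** Gu et al. (2026) proved an $\Omega(\kappa^8\epsilon^{-6})$ stochastic bound. Pan and Yang (2026) obtained matching stochastic bounds, including $\Theta(\kappa^{11}\epsilon^{-6})$, and treated higher-order smoothness.

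Our instance borrows several ideas from this literature. Reading a Laplacian block at its two ends comes from Ji (2025), and a gain of order $\kappa$ across a block from Chen, Ji and Zhang (2026). Coupling a chain to a scalar lower variable appears in Kwon et al. (2024) and Pan and Yang (2026). Zhang et al. (2026a), the closest work, use a hierarchy of scales and an exactly computable lower response. Our binary tree is a different hierarchy serving the same purpose. Soft projection with a radial penalty is due to Carmon et al. (2020). Zhang et al. (2026b) disclose hidden matrices on a fixed schedule, as we do.

**Quantum lower bound analysis.** Garg et al. (2021) and Zhang and Li (2023) applied the hybrid argument of Bennett et al. (1997) to single-level optimization. The latter also spread a hidden direction over many samples. Childs (2026) and Augustino et al. (2026) proved lower bounds for quadratic problems, and our spaces $\mathcal L_r$ are a group analogue of the Fourier rank of Augustino et al. We need the costs of many simultaneously accessible quadratics to add up. Our argument for this draws on quantum pointer chasing (Jain et al., 2002), the multiplicative adversary method (Špalek, 2008), and the analysis of unitary learning by Bisio et al. (2010).

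## 3 Preliminaries

**Notations.** Norms are Euclidean or induced operator norms. Constants in $O$, $\Omega$ and $\Theta$ are numerical, and in particular independent of the dimension. In the instances, $\mathbb C^d$ is a real space with inner product $\langle u,w\rangle=\operatorname{Re}u^*w$. A vector $w$ is *aligned* with a unit vector $u$ if $|\langle u,w\rangle|>\|w\|/8$.

### 3.1 Function Class

**Definition 1.** The class $\mathcal F=\mathcal F(L_f,L_g,\mu,C_f,\rho,\Delta)$ consists of the pairs $(f,g)$, on Euclidean spaces of any finite dimension, such that:

1. $\nabla f$ is $L_f$-Lipschitz and $\nabla g$ is $L_g$-Lipschitz;
2. $\|\nabla_yf\|\le C_f$;
3. $g(x,\cdot)$ is $\mu$-strongly convex;
4. $\nabla^2g$ is $\rho$-Lipschitz;
5. $H(0)-\inf H\le\Delta$.

For $C_f,\rho=O(1)$, this is contained in the class of Ji (2025). All our instances are infinitely differentiable.

### 3.2 Algorithm Class

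**Definition 2 (Oracles).** A *deterministic query* specifies a point and a direction. It returns the values and gradients of $f$ and $g$, and the products of their Hessians with the direction.

A *stochastic query* specifies a point and a seed from a finite set. It returns estimates of $\nabla f$ and $\nabla g$. For a uniform seed, these are unbiased with variances at most $\sigma_f^2$ and $\sigma_g^2$.

**Definition 3 (Quantum algorithm).** An algorithm has a finite-dimensional label register and workspace. Each basis label $\zeta$ specifies $B$ queries, whose answers we denote by $\mathcal O(\zeta)$. Starting from a fixed state, round $t$ applies
$$
\sum_\zeta|\zeta\rangle\langle\zeta|\otimes \mathsf W_t(\zeta,\mathcal O(\zeta)),
$$
followed by a fixed unitary. Here $\mathsf W_t$ is any unitary-valued Borel map chosen by the algorithm. Finally the label is measured, and it determines the output $\hat x$.

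This covers bit oracles of any finite precision, phase oracles, and their inverse and controlled versions. Our bounds also apply to classical randomized algorithms with exact real-valued queries (Appendix B.5).

## 4 Lower Bounds in Deterministic Setting

### 4.1 Tools for the Construction

**A chain arranged on a tree.** Take a complete binary tree of height $K\ge1$ and number its $T=2^{K+1}-1$ nodes in post-order. Let $k(i)$ be the height of node $i$. An internal node $i$ has left child $i'$ and right child $i''=i-1$.

Fix smooth nondecreasing functions $\theta,\omega:\mathbb R\to[0,1]$ such that

- $\theta=0$ on $(-\infty,\frac14]$ and $\theta=1$ on $[\frac12,\infty)$;
- $\omega=0$ on $(-\infty,\frac18]$ and $\omega'\ge1$ on $[\frac14,\frac12]$.

Put $\ell_k=2^{7k/8}$, $V_0=2$ and $V_k=2V_{k-1}+3\ell_k$. For $p,q\in[-1,1]^T$, set $F_i=P_i=1+q_i$ at a leaf. At a node of height $k\ge1$, set
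$$
\begin{aligned}
P_i&=\theta(p_{i'})\big[V_{k-1}+\ell_k\theta(p_{i''})(1+q_i)\big]+\ell_k\omega(p_{i'}),\\
F_i&=P_i+(1-\theta(p_{i'}))F_{i'}+\theta(p_{i'})F_{i''}.
\end{aligned} \tag{3}
$$
Unrolling the recursion gives
$$
F:=F_T=\sum_{k=0}^KR_k,\qquad R_k=\sum_{i:\,k(i)=k}\pi_iP_i .
$$
The weight $\pi_i$ is a product over the proper ancestors $a$ of $i$. The factor is $1-\theta(p_{a'})$ if $i$ lies in the left subtree of $a$, and $\theta(p_{a'})$ otherwise.

**Lemma 1.** Let $D_i=(\partial_{p_i}+\partial_{q_i})F$. There is a numerical $C_1\ge1$ such that:

- (a) $0\le F\le36\cdot2^K$, $D_i\ge0$, and $\sum_{k(i)=k}D_i\le C_12^k$ for every $k$.
- (b) If $p=q$ and $q_T\le\frac12$, then some $i$ has $q_i\le\frac12$ and $D_i\ge\ell_{k(i)}$.
- (c) If $p_j\le\frac18$ for all $j\ge i$, then no $R_k$ changes when $p_j$ $(j\ge i)$ and $q_j$ $(j>i)$ are replaced by zero.

**A chain of random unitaries.** The next lemma replaces the zero-chain property of a tri-diagonal matrix.

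**Lemma 2.** For integers $J,b\ge1$ and $\delta\in(0,1)$, there is $d=O(bJ^2\log(2bJ)+\log(1/\delta))$ with the following property. Let $U_1,\dots,U_J$ be independent Haar unitaries on $\mathbb C^d$, and let $u_j=U_j\cdots U_1e_1$.

Consider a circuit of the form in Definition 3. Suppose that, for every $t$ and every label, the gate of round $t$ is a Borel function of

- the matrices $U_1,\dots,U_{2t-1}$, and
- for each $j\ge2t$, at most $b$ products $U_jw$ or $U_j^*w$, with the vectors $w$ determined by the label.

If the label is measured after $t\ge0$ rounds and $2t<j\le J$, then any vector determined by the label is aligned with $u_j$ with probability at most $\delta$.

**The hybrid argument.**

**Lemma 3 (after Bennett et al., 1997).** Consider an $N$-round algorithm on a random instance, and a modified run whose answers differ only on certain bad labels. These may depend on the round and the instance. Suppose that in the modified run, measuring just before any one round gives a bad label with probability at most $\delta_1$, and that this run succeeds with probability at most $\delta_2$. Then the true run succeeds with probability at most $(\sqrt{\delta_2}+2N\sqrt{\delta_1})^2$.

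*Proof.* By telescoping, the distance between the final states is at most twice the sum of the norms of the bad components in the modified run. Take $L^2$ norms over the instance and project onto the successful labels. ∎

### 4.2 Main Result: A Lower Bound on Quantum Oracle Complexity

Define
$$
\Lambda_f=\kappa^2L_f,\qquad \Lambda_g=\kappa^2C_f\rho/\mu .
$$

**Theorem 1.** There is a numerical $c>0$ such that the following holds. Let $\kappa\ge144$, and let $\Lambda\in\{\Lambda_f,\Lambda_g\}$ satisfy
$$
\epsilon^2/c\ \le\ \Lambda\Delta\ \le\ c\,(C_f\kappa)^4/\epsilon^2. \tag{4}
$$
Put $N_*=\sqrt\kappa\,\Lambda\Delta/\epsilon^2$. For every $B\ge1$, there is a distribution on $\mathcal F$, in dimension $O(BN_*^3\log(BN_*))$, on which every quantum algorithm with at most $cN_*$ rounds of $B$ deterministic queries satisfies
$$
\mathbb P\big(\|\nabla H(\hat x)\|\ge2\epsilon\big)\ge9/10 .
$$
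If $\Lambda=\Lambda_f$, then $g$ is quadratic. If $\Lambda=\Lambda_g$, then $f$ is linear.

For any positive parameters, (4) holds once $\epsilon$ is small. If $L_f,L_g,C_f,\rho,\Delta$ are of order one, the threshold on $\epsilon$ does not depend on $\kappa$. Choosing the larger $\Lambda$ gives
$$
\Omega\Big(\kappa^{5/2}\Big(L_f+\frac{C_f\rho}{\mu}\Big)\frac{\Delta}{\epsilon^2}\Big)
$$
rounds, which is then $\Omega(\kappa^{7/2}\epsilon^{-2})$. Theorem 3.2 of Zhang et al. (2026a), with zero noise, bounds the number of classical gradient calls by the same expression up to logarithms.

### 4.3 Construction and Proof for Deterministic Lower Bound

**The quadratic part.** Let $n=\lfloor\sqrt\kappa/12\rfloor$. The instance is specified by

- a Euclidean space $\mathcal V$;
- orthogonal maps $O_{i,j}$ of $\mathcal V$, for $1\le i\le T$ and $1\le j<3n$, equal to the identity unless $n<j\le2n$;
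- unit vectors $a_i$ and $b_i=W_ia_i$, where $W_i=O_{i,2n}\cdots O_{i,n+1}$.

For $x\in\mathcal V^T$ and $y\in\mathcal V^{T\times3n}$, put $y_i^{\rm in}=n^{-1/2}\sum_{j\le n}y_{i,j}$ and $y_i^{\rm out}=n^{-1/2}\sum_{j>2n}y_{i,j}$. Define
$$
g_0(x,y)=\frac{L_g}{16}\sum_{i,j}\|y_{i,j+1}-O_{i,j}y_{i,j}\|^2+\mu\|y\|^2-\frac{L_g}4\sum_i\langle x_i,y_i^{\rm in}\rangle .
$$

In the variables $(O_{i,j-1}\cdots O_{i,1})^{-1}y_{i,j}$, each block has Hessian $(\frac{L_g}8A+2\mu I)\otimes I$, where $A$ is the Laplacian of the path on $3n$ vertices. The kernel of $A$ consists of the constants, and its other eigenvalues lie in $[4/(9n^2),4]$. Hence $(\frac{L_g}8A+2\mu I)^{-1}$ equals $1/(2\mu)$ on constants and has norm at most $1/(10\mu)$ on their complement.

The unit vectors defining $y^{\rm in}_i$ and $y^{\rm out}_i$ each have a constant component of length $1/\sqrt3$. The minimizer $y^0(x)$ of $g_0$ therefore satisfies
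$$
y_i^{\rm in}=\gamma_{\rm in}x_i,\qquad y_i^{\rm out}=\gamma_{\rm out}W_ix_i,\qquad
\gamma_{\rm in},\gamma_{\rm out}\ge\frac{L_g}4\Big(\frac1{6\mu}-\frac1{15\mu}\Big)=\frac\kappa{40}=:\gamma .
$$
The two gains do not depend on the maps $O_{i,j}$. For a scale $\lambda>0$, set
$$
X_i=\frac{\gamma\,y_i^{\rm in}}{\gamma_{\rm in}\lambda},\qquad Y_i=\frac{\gamma\,y_i^{\rm out}}{\gamma_{\rm out}\lambda}.
$$
The map $y\mapsto\lambda(X,Y)$ is a linear contraction. At $y^0(x)$ we have $X=\gamma x/\lambda$ and $Y_i=W_iX_i$.

**The nonconvex part.** Let $\tau_v(u)=\langle v,u\rangle/\sqrt{1+\|u\|^2}$. In (3), substitute
$$
q_i=\tau_{a_i}(X_i/\ell_{k(i)}),\qquad p_i=\tau_{b_i}(Y_i/\ell_{k(i)}).
$$
Let $X^{(k)}$ collect the $X_i$ of height $k$, and let $r_k=64C_12^k$. Define
$$
S_k=\frac{r_k}{16\ell_k}\sqrt{r_k^2+\|X^{(k)}\|^2},\qquad \mathcal E(X,Y)=\sum_{k=0}^K(S_k-R_k).
$$

To place $\mathcal E$ in the lower level, we give each summand its own scalar variable. Write $\mathcal E=\sum_hc_hh$, where the triple $(h,c_h,w_h)$ ranges, for $0\le k\le K$, over
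$$
\big(-2^{k/8}R_k,\ 2^{-k/8},\ \ell_k\big)\quad\text{and}\quad\Big(2^{k/8}S_k,\ 2^{-k/8},\ \sqrt{r_k^2+\|X^{(k)}\|^2}\Big).
$$
Note that $\sum_hc_h^2\le16$. Fix a smooth $\chi$, supported in $[-2,2]$, with $\chi(t)=t$ on $[-1,1]$. For $\eta>0$, put
$$
\Gamma(X,Y,Z)=\sum_h\Big[\frac\eta2h^2-w_h\,\chi(Z_h/w_h)\,h\Big].
$$

**Lemma 4.** There is a numerical $C_2\ge1$ such that, whenever $\eta2^{K/4}\le1$,
$$
\|\nabla\mathcal E\|,\ \|\nabla^2\Gamma\|,\ |h|/w_h\le C_22^{K/4},\qquad
\|\nabla^2\mathcal E\|,\ \|\nabla^3\Gamma\|\le C_2 .
$$

**The two instances.** For $\Lambda=\Lambda_f$, take $L=L_f/C_2$ and
$$
f=L\lambda^2\mathcal E(X,Y),\qquad g=g_0. \tag{5}
$$
For $\Lambda=\Lambda_g$, take $L=C_f\rho/(8C_2\mu)$ and $\eta=4L\lambda/C_f$. The lower variable is now $(y,z)$, and
$$
f=\frac{C_f}4\sum_hc_hz_h,\qquad g=g_0+\mu\|z\|^2+2\mu\eta\lambda^2\,\Gamma(X,Y,z/\lambda). \tag{6}
$$

In both cases $L\gamma^2=\Theta(\Lambda)$. Set $\lambda=256\epsilon/(L\gamma)$, and let $K$ be the largest integer with $36\cdot2^KL\lambda^2\le\Delta$. Then $2^K=\Theta(\Lambda\Delta/\epsilon^2)$ and $L\lambda=\Theta(\epsilon/\kappa)$. For small $c$, condition (4) gives
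$$
K\ge1,\qquad 8C_22^{K/4}L\lambda\le C_f. \tag{7}
$$

**Membership in the function class.** For (5), Lemma 4 and (7) give $\|\nabla^2f\|\le L_f$ and $\|\nabla f\|\le C_f$.

For (6), $f$ is linear with $\|\nabla f\|\le C_f$, and (7) says that $C_22^{K/4}\eta\le\frac12$. The term containing $\Gamma$ therefore has Hessian norm at most $\mu$. Its third derivative has norm at most $2\mu\eta C_2/\lambda=\rho$.

In both cases the remaining part of $g$ is quadratic and $2\mu$-strongly convex in the lower variable. Thus $g$ is $\mu$-strongly convex, and $\|\nabla^2g\|\le L_g/2+L_g/4+3\mu\le L_g$. This verifies items 1–4 of Definition 1.

**The hyper-objective.** In (6), consider the point with $y=y^0(x)$ and $z_h=\lambda\eta h$. Since $\eta|h|\le w_h/2$, near this point we have
$$
g=g_0+\mu\sum_h(z_h-\lambda\eta h)^2 .
$$
The point is therefore stationary in $(y,z)$, so it is the lower-level solution. For both instances,
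$$
H(x)=L\lambda^2\,\bar{\mathcal E}(\gamma x/\lambda),\qquad \bar{\mathcal E}(X):=\mathcal E\big(X,(W_iX_i)_i\big).
$$
Each $S_k$ is smallest at zero. Lemma 1(a) then gives $H(0)-\inf H\le36\cdot2^KL\lambda^2\le\Delta$, which is item 5. The lower-level solution at $x=0$ does not depend on the data $O_{i,j},a_i$, so the algorithm may be given it for free.

**Lemma 5.** If $x_T$ is not aligned with $a_T$, then $\|\nabla H(x)\|\ge2\epsilon$.

**Chain property.** Let $(f^{[i]},g^{[i]})$ be the pair obtained by replacing $p_j$ $(j\ge i)$ and $q_j$ $(j>i)$ by zero. Apart from $g_0$, it involves only $a_1,\dots,a_i$ and $b_1,\dots,b_{i-1}$. If $Y_j$ is not aligned with $b_j$, then $p_j<\frac18$. Lemma 1(c) therefore gives:

> **(P)** If no $Y_j$ with $j\ge i$ is aligned with $b_j$ at a point, then $(f,g)=(f^{[i]},g^{[i]})$ in a neighborhood of that point.

**Proof of Theorem 1.** Apply Lemma 2 with $J=Tn$, $b=4B$ and $\delta=1/(10J^2BT)$. Take
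$$
\mathcal V=\mathbb C^d,\qquad O_{i,n+j}=U_{(i-1)n+j}\quad(1\le j\le n),\qquad a_i=u_{(i-1)n},\qquad b_i=u_{in},
$$
where $u_0=e_1$. Since $J=\Theta(N_*)$, the dimension is as claimed.

Consider an algorithm with $N$ rounds, where $2N<(T-1)n$. In the modified run, answer round $t$ using $(f^{[i_t]},g^{[i_t]})$, where $i_t=\lceil(2t-1)/n\rceil$.

Apart from $g_0$, this pair depends only on the $U_j$ with $j\le(i_t-1)n<2t-1$. A query to $g_0$ needs four products with each $U_j$ or its adjoint: two for the value and gradient, and two for the Hessian-vector product. Hence Lemma 2 applies to the modified run.

Call a label bad in round $t$ if one of its queries has $Y_j$ aligned with $b_j=u_{jn}$ for some $j\ge i_t$. By (P), all other labels receive the true answers. Since $jn>2(t-1)$, Lemma 2 and a union bound show that a bad label has probability at most $BT\delta$. Likewise, the output $\hat x_T$ of the modified run is aligned with $a_T=u_{(T-1)n}$ with probability at most $\delta$.

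By Lemma 3, in the true run this alignment has probability at most $\delta(1+2N\sqrt{BT})^2\le1/10$. Lemma 5 completes the proof, because $(T-1)n=\Theta(N_*)$. ∎

**Remark.** The bound also holds for the zero-respecting class of Ji (2025). Take $\mathcal V=\mathbb R$ and $O_{i,j}=a_i=1$. By (P), block $i+1$ stays zero until $y_i^{\rm out}\ne0$. Crossing the middle third of each block takes at least $n$ iterations.

## 5 Lower Bounds in Stochastic Setting

### 5.1 An Auxiliary Lemma

Each sample of our oracle reveals a $1/M$ fraction of the next hidden vector, so there is no rare event to search for. The following counting bound, in the style of Farhi et al. (1999), will show that $\Omega(M)$ queries are needed per vector.

**Lemma 6.** Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $\psi(v)$ be a unit state whose entries are polynomials in $v$ of degree at most $d/5000$. A vector determined by its measured label is aligned with $v$ with probability at most $2e^{-d/256}$.

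*Proof.* There are at most $(5000e)^{d/5000}\le e^{d/256}$ multilinear monomials of such degree. By Cauchy–Schwarz and Parseval, the component with label $\zeta$ satisfies $\|\psi_\zeta(v)\|^2\le e^{d/256}\,\mathbb E\|\psi_\zeta\|^2$ for every $v$. By Hoeffding's inequality, a fixed vector is aligned with $v$ with probability at most $2e^{-d/128}$. Multiply these bounds and sum over $\zeta$. ∎

### 5.2 Main Result: A Lower Bound on Stochastic Quantum Oracle Complexity

**Theorem 2.** There is a numerical $c'>0$ such that the following holds. Let $\kappa\ge144$ and $\sigma_f,\sigma_g\ge0$, and let $\Lambda$ satisfy (4). Put
$$
N_{\rm st}=\frac{\kappa^4L_f\Delta\,\sigma_f^2}{\epsilon^4}\quad\text{for }\Lambda=\Lambda_f,\qquad
N_{\rm st}=\frac{\kappa^6C_f^5\rho^3\Delta\,\sigma_g^2}{\mu^5\epsilon^6}\quad\text{for }\Lambda=\Lambda_g .
$$
There is a distribution on pairs in $\mathcal F$, equipped with stochastic oracles, on which every quantum algorithm with $B=1$ and at most $c'N_{\rm st}$ queries satisfies $\mathbb P(\|\nabla H(\hat x)\|\ge2\epsilon)\ge9/10$.

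The proof is in Appendix A. Both theorems imply $\mathbb E\|\nabla H(\hat x)\|>\epsilon$. The largest of the three bounds is at least a third of their sum, so together they give every term of (2). For $C_f=L_f=L_g$, $\rho\ge\mu$ and small $\epsilon$, the classical algorithm of Zhang et al. (2026a, Theorems 3.1–3.2) attains this sum up to logarithms.

Our stochastic oracle, like theirs and unlike that of Ji (2025), returns no exact function values. This matters in the quantum model, where exact values yield gradients through the algorithm of Jordan (2005).

## 6 Conclusion

We determined, up to logarithms, the dimension-free quantum query complexity of smooth nonconvex-strongly-convex bilevel optimization. It agrees with the classical complexity for both exact and noisy gradients. With exact oracles, parallel queries do not reduce the number of rounds either. Our instances need dimension polynomial in $\kappa$, $1/\epsilon$ and $B$, and we have not determined the quantum complexity in smaller dimension.

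## References

- Augustino, B., Chakrabarti, S., Fontana, E., Herman, D., Kim, J. L., Ozgul, G., Voronova, N. (2026). Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
- Bennett, C., Bernstein, E., Brassard, G., Vazirani, U. (1997). Strengths and weaknesses of quantum computing. *SIAM J. Comput.*
- Bisio, A., Chiribella, G., D'Ariano, G. M., Facchini, S., Perinotti, P. (2010). Optimal quantum learning of a unitary transformation. *Phys. Rev. A.*
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chen, L., Ji, K., Zhang, J. (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331.
- Chen, L., Ma, Y., Zhang, J. (2025). Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR.*
- Childs, A. M. (2026). Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
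- Farhi, E., Goldstone, J., Gutmann, S., Sipser, M. (1999). Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A.*
- Garg, A., Kothari, R., Netrapalli, P., Sherif, S. (2021). No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS.*
- Ghadimi, S., Wang, M. (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Goodman, R., Wallach, N. (2009). *Symmetry, Representations, and Invariants.* Springer.
- Gu, Z., Wu, Q., Yang, J. (2026). An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.
- Jain, R., Radhakrishnan, J., Sen, P. (2002). Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. *FOCS.*
- Ji, K. (2025). Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656.
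- Jordan, S. (2005). Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*
- Kwon, J., Kwon, D., Wright, S., Nowak, R. (2023). A fully first-order method for stochastic bilevel optimization. *ICML.*
- Kwon, J., Kwon, D., Lyu, H. (2024). On the complexity of first-order methods in stochastic bilevel optimization. *ICML.*
- Pan, L., Yang, J. (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- Špalek, R. (2008). The multiplicative quantum adversary. *CCC.*
- Zhang, C., Li, T. (2023). Quantum lower bounds for finding stationary points of nonconvex functions. *ICML.*
- Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z. (2026a). Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.
- Zhang, H., et al. (2026b). Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

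# Appendix

## A Analysis and Proof for Stochastic Lower Bound

For $\Lambda=\Lambda_f$, use instance (5) and put $\sigma=\sigma_f$ and $\varsigma=L\lambda$. For $\Lambda=\Lambda_g$, use (6) and put $\sigma=\sigma_g$ and $\varsigma=\rho\lambda^2$. Substituting the parameters gives, in both cases,
$$
N_{\rm st}=\Theta(2^K\sigma^2/\varsigma^2).
$$
Let $M=\lfloor\sigma^2/(C_3\varsigma^2)\rfloor$, where $C_3$ is a numerical constant fixed below. If $M<10^4$, then $N_{\rm st}=O(\Lambda\Delta/\epsilon^2)$, and Theorem 1 proves the claim with a noiseless oracle. Assume from now on that $M\ge10^4$.

Take $\mathcal V=\mathbb R^d$, with $d$ a multiple of $M$, and let all $O_{i,j}$ be the identity. Let $a_i=b_i=v_i$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Split the coordinates into $M$ equal groups. Let $v_i^s$ equal $Mv_i$ on group $s$ and zero elsewhere. For uniform $s$ and any fixed $u$,
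$$
\mathbb E_sv_i^s=v_i,\qquad\|v_i^s-v_i\|^2\le M,\qquad\mathbb E_s\langle v_i^s-v_i,u\rangle^2\le\|u\|^2. \tag{8}
$$
The last bound follows from Cauchy–Schwarz within each group.

**The oracle.** The seed is a pair $(s,s')\in\{1,\dots,M\}^2$. At a query point, let $i\le T+1$ be the least index such that no $Y_j$ with $j\ge i$ is aligned with $v_j$. By (P), $(f,g)$ agrees locally with $(f^{[i]},g^{[i]})$, where $i=T+1$ means no truncation. If $i$ is not a leaf, return the gradients of this pair.

If $i$ is a leaf, the pair depends on $v_i$ only through the term $\pi_i\tau_{v_i}(X_i)$ of $R_0$. With $\pi_i$ and $R_0$ truncated, put
$$
e_s=\pi_i\,\tau_{v_i^s-v_i}(X_i).
$$
In (5), replace $R_0$ by $R_0+e_s$. In (6), replace the summand $\frac\eta2R_0^2+\chi(Z_h)R_0$ of $\Gamma$, which belongs to $h=-R_0$, by
$$
\frac\eta2(R_0+e_s)(R_0+e_{s'})+\chi(Z_h)(R_0+e_s).
$$
Return the gradients of the resulting pair. Since $\tau_v$ is linear in $v$, this answer depends on $v_i$ only through groups $s$ and $s'$. It is unbiased because $s$ and $s'$ are independent.

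**The variance.** By (9) in Appendix B.3, whose proof is unaffected by truncation, $\pi_i$, $R_0$ and their gradients are $O(1)$. Then (8) gives $\mathbb Ee_s^2\le1$ and $\|\nabla e_s\|^2=O(M)$. It follows that $\mathbb E\|\nabla(e_se_{s'})\|^2=O(M)$.

Since $\eta\le1$, the error in $\nabla\mathcal E$ or $\nabla\Gamma$ has second moment $O(M)$. Returning to the original variables multiplies the error by at most $L\lambda$ in (5), and by at most $2\mu\eta\lambda\le\rho\lambda^2$ in (6). For a suitable $C_3$, the variance is thus at most $C_3\varsigma^2M\le\sigma^2$.

**Proof of Theorem 2.** Let $N\le2^K\lfloor M/10^4\rfloor$. Divide the queries into consecutive phases of length at most $M/10^4$, one for each leaf in increasing order.

During the phase of leaf $i$, the modified oracle selects its index as if no $Y_j$ with $j\ge i$ were aligned with $v_j$. Call a label bad if that assumption fails. All other labels receive the true answer.

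Earlier phases do not depend on $v_i$. Each query in the current phase depends on at most $2d/M$ coordinates of $v_i$, selected by the label, and on no later vector. Fix $j\ge i$ and condition on all vectors other than $v_j$. Throughout the phase, the state is then a polynomial in $v_j$ of degree at most $d/5000$.

By Lemma 6, a bad label has probability at most $T\delta$, where $\delta=2e^{-d/256}$. The modified run never depends on $v_T$, so its output $\hat x_T$ is aligned with $v_T$ with probability at most $\delta$. Lemma 3 bounds the same probability in the true run by $\delta(1+2N\sqrt T)^2$. This is at most $1/10$ for a suitable $d=O(M+\log T)$. Lemma 5 finishes the proof. ∎

## B Proofs for Deterministic Lower Bound

### B.1 Proof of Lemma 1

(a) Induction in (3) gives $0\le F_i\le V_{k(i)}$. Also $V_k/2^k=2+3\sum_{j=1}^k2^{-j/8}\le36$.

Neither $F_{i'}$ nor $F_{i''}$ involves $p_{i'}$, $p_{i''}$ or $q_i$. At height $k$, we therefore have
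$$
\partial_{p_{i'}}F_i\ge\theta'(p_{i'})(V_{k-1}-F_{i'})+\ell_k\omega'(p_{i'})\ge\ell_k\omega'(p_{i'}).
$$
All other partial derivatives of $F_i$ are nonnegative, directly or by induction.

Consider the sum of the partial derivatives of $F_i$ in the variables of height $k$. It is at most $\ell_k$ if $k(i)=k$. It is $O(2^k)$ if $k(i)=k+1$, by (3). At each higher node, it is a convex combination of the two children's sums.

(b) We prove the statement for every $F_i$ with $q_i\le\frac12$, by induction. At a leaf, the leaf itself works. At an internal node there are four cases.

- If $q_{i'}\le\frac14$, each partial derivative of $F_i$ is at least that of $F_{i'}$. Apply the hypothesis to $i'$.
- If $\frac14<q_{i'}\le\frac12$, the node $i'$ works, by the display above.
- If $q_{i'}>\frac12$ and $q_{i''}\le\frac12$, each partial derivative of $F_i$ is at least that of $F_{i''}$. Apply the hypothesis to $i''$.
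- If both exceed $\frac12$, then $\partial_{q_i}F_i=\ell_{k(i)}$, so $i$ works.

(c) The $p_j$ enter only through $\theta$ and $\omega$, which vanish on $(-\infty,\frac18]$. The variable $q_j$ occurs only in $\pi_jP_j$. For $j>1$, its coefficient contains the factor $\theta(p_{j-1})$. Indeed, if $j$ is internal, then $j''=j-1$. If $j$ is a leaf, it is the first node in the right subtree of some node $a$, and $a'=j-1$. This coefficient therefore vanishes for $j>i$. ∎

### B.2 Proof of Lemma 2

Put $r=bJ$. Let $m$ be the least positive integer with $m\ge4rJ\log_2(m+1)$ and $m\ge\log_2(1/\delta)$, and set $d=256m$. Let
$$
\mathsf S=\operatorname{Sym}^m\mathbb C^d,\qquad D=\dim\mathsf S=\binom{d+m-1}m\ge256^m,\qquad \mathsf K=(m+1)^{2r}.
$$
Inner products in this proof are Hermitian, and $\operatorname{tr}_{\mathsf S}$ denotes the partial trace.

The irreducible representations $\mathsf V_\alpha$ of $\mathrm U(d)$ are indexed by nonincreasing $\alpha\in\mathbb Z^d$. Write $d_\alpha=\dim\mathsf V_\alpha$. We use three standard facts (Goodman and Wallach, 2009).

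- *Peter–Weyl.* $L^2:=L^2(\mathrm U(d))=\bigoplus_\alpha\mathsf V_\alpha^*\otimes\mathsf V_\alpha$, with left and right translations acting on the first and second factor, respectively. Let $\mathsf P_\alpha$ project onto block $\alpha$.
- *Branching.* For $2r<d$, $\mathsf V_\alpha$ has a nonzero $\mathrm U(d-r)$-fixed vector exactly when $\alpha$ lies in $I_r:=\{\alpha:\alpha_i=0\text{ for }r<i\le d-r\}$.
- *Pieri.* $\mathsf V_\alpha\otimes\mathsf S=\bigoplus_{\beta\succ\alpha}\mathsf V_\beta$. Here $\beta\succ\alpha$ means $\beta_1\ge\alpha_1\ge\beta_2\ge\dots\ge\beta_d\ge\alpha_d$ and $\sum_i(\beta_i-\alpha_i)=m$.

If $\alpha\in I_r$ and $\beta\succ\alpha$, then $\beta-\alpha$ is nonnegative, has sum $m$, and is supported on the first $r+1$ and last $r$ positions. Among such pairs, each $\alpha$ and each $\beta$ therefore occurs at most $\mathsf K$ times.

**Step 1: the effect of one product.** Let $\mathcal L_r\subset L^2$ be the closed span of all bounded Borel functions of $(Uw_1,\dots,Uw_r)$, over all choices of the vectors $w_i$. This space is invariant under both translations, so it is a sum of blocks. It is generated by the right translates of right-$\mathrm U(d-r)$-invariant functions. By branching, its blocks are exactly those in $I_r$. The same holds for every smaller value of $r$.

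Inversion sends block $\alpha$ to block $(-\alpha_d,\dots,-\alpha_1)$, which preserves $I_1$. Hence bounded functions of $U^*w$ also lie in $\mathcal L_1$.

Multiplication by a bounded $\phi\in\mathcal L_1$ maps $\mathcal L_s$ into $\mathcal L_{s+1}$. For a bounded generator of $\mathcal L_s$, this follows by approximating $\phi$ in $L^2$ by sums of generators. The general case follows by continuity.

**Step 2: an inequality for one unitary.** Let $\mathsf M$ be the unitary on $L^2\otimes\mathsf S$ given by $(\mathsf M\xi)(U)=U^{\otimes m}\xi(U)$. The right and left translations by $G\in\mathrm U(d)$ satisfy
$$
\mathsf M^*\mathsf R_G\mathsf M=\mathsf R_G\otimes G^{\otimes m},\qquad \mathsf M\mathsf L_G\mathsf M^*=\mathsf L_G\otimes G^{\otimes m}.
$$

Let $\beta\succ\alpha$. By the first identity, $\Pi_{\alpha\beta}:=\mathsf P_\alpha\mathsf M^*\mathsf P_\beta\mathsf M$ acts on block $\alpha$ as the projection onto $\mathsf V_\beta\subset\mathsf V_\alpha\otimes\mathsf S$. By the second, $\Pi'_{\alpha\beta}:=\mathsf M\Pi_{\alpha\beta}\mathsf M^*$ acts on block $\beta$ as the projection onto the single copy of $\mathsf V_\alpha^*$ in $\mathsf V_\beta^*\otimes\mathsf S$. Schur's lemma gives
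$$
\operatorname{tr}_{\mathsf S}\Pi_{\alpha\beta}=\frac{d_\beta}{d_\alpha}\mathsf P_\alpha,\qquad
\operatorname{tr}_{\mathsf S}\Pi'_{\alpha\beta}=\frac{d_\alpha}{d_\beta}\mathsf P_\beta .
$$

Define the positive operator
$$
\mathsf Q=\sum_{\alpha\in I_r}\sum_{\beta\succ\alpha}\frac{Dd_\alpha}{d_\beta}\,\Pi_{\alpha\beta}.
$$
It is bounded because $d_\alpha\le Dd_\beta$. It also satisfies $\|\operatorname{tr}_{\mathsf S}\mathsf Q\|\le D\mathsf K$.

Let $\mathcal A$ be a Hilbert space, let $\mathsf Y\succeq0$ be a bounded operator on $\mathcal A\otimes\mathsf S$, and let $\xi\in\mathcal A\otimes\mathcal L_r\otimes\mathsf S$. We claim that
$$
\langle\mathsf M\xi,\mathsf Y\mathsf M\xi\rangle\le\mathsf K\,\frac{\|\operatorname{tr}_{\mathsf S}\mathsf Y\|}D\,\langle\xi,\mathsf Q\xi\rangle. \tag{$*$}
$$

For an orthonormal basis $|s\rangle$ of $\mathsf S$, put $\mathsf Y_s=\mathsf Y^{1/2}|s\rangle$ and $\Pi_s=\langle s|\Pi'_{\alpha\beta}$. Then $\mathsf Y^{1/2}\Pi'_{\alpha\beta}=\sum_s\mathsf Y_s\otimes\Pi_s$. This is the product of the row $(I\otimes\Pi_s)_s$ and the column $(\mathsf Y_s\otimes I)_s$. Therefore
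$$
\|\mathsf Y^{1/2}\Pi'_{\alpha\beta}\|^2\le\Big\|\sum_s\Pi_s\Pi_s^*\Big\|\,\Big\|\sum_s\mathsf Y_s^*\mathsf Y_s\Big\|=\frac{d_\alpha}{d_\beta}\|\operatorname{tr}_{\mathsf S}\mathsf Y\|.
$$
The operator $\mathsf Y$ commutes with every $\mathsf P_\beta$, and each $\beta$ is paired with at most $\mathsf K$ weights $\alpha\in I_r$. Hence
$$
\langle\mathsf M\xi,\mathsf Y\mathsf M\xi\rangle=\sum_\beta\Big\|\sum_\alpha\mathsf Y^{1/2}\mathsf M\Pi_{\alpha\beta}\xi\Big\|^2\le\mathsf K\|\operatorname{tr}_{\mathsf S}\mathsf Y\|\sum_{\alpha,\beta}\frac{d_\alpha}{d_\beta}\|\Pi_{\alpha\beta}\xi\|^2,
$$
which is $(*)$.

**Step 3: regrouping the circuit.** We may assume that the gates see only finite roundings of the products. To justify this, condition the gate of round $t$ on $U_1,\dots,U_{2t-1}$ and on increasingly fine roundings. By martingale convergence, these conditional expectations converge to the gate in $L^2$. So do their unitary polar factors, with the identity used at singular matrices. The final states then converge in $L^2$, and the bound below does not depend on the rounding.

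Consider round $t$ and put $s=2t-1$. For $l>s$, let $\mathsf C_l$ add the rounded products with $U_l$ into its own scratch register, controlled on the label. On clean scratch registers, the gate equals
$$
\mathsf C_{s+1}^{-1}\cdot\Big[\Big(\prod_{l>s+1}\mathsf C_l^{-1}\Big)\mathsf W\Big]\cdot\prod_{l>s}\mathsf C_l ,
$$
where $\mathsf W$ reads the scratch registers and depends only on $U_1,\dots,U_s$.

From right to left, the three factors do not depend on $U_s$, $U_{s+1}$ and $U_{s+2}$, respectively. Merge the leftmost factor with the following fixed unitary and with the rightmost factor of the next round.

After padding with identities, a circuit with fewer than $j/2$ rounds becomes $\mathsf G_j\cdots\mathsf G_1$, where **$\mathsf G_l$ does not depend on $U_l$**. The state $\psi_l=\mathsf G_l\cdots\mathsf G_1\psi_0$ depends on $U_l$ only through at most $J$ gates $\mathsf C_l^{\pm1}$. Each of these is a product of at most $b$ matrices whose entries are bounded functions in $\mathcal L_1$. By Step 1, $\psi_l$ lies in $\mathcal L_r$ as a function of $U_l$.

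**Step 4: the potential.** Regard states as square-integrable functions of all the unitaries. Let $\mathsf Q_l$ and $\mathsf M_l$ denote $\mathsf Q$ and $\mathsf M$ acting on the variable $U_l$ and on $\mathsf S$. Put
$$
\xi_l=\psi_l\otimes u_{l-1}^{\otimes m},\qquad\Phi_l=\langle\xi_l,\mathsf Q_l\xi_l\rangle .
$$
The function $\xi_1$ is constant in $U_1$. Only $\alpha=0$ contributes, with $d_\beta=D$, so $\Phi_1=1$.

Next, $\xi_{l+1}=\mathsf G_{l+1}\mathsf M_l\xi_l$, and $\mathsf G_{l+1}$ commutes with $\mathsf Q_{l+1}$. Apply $(*)$ in the variable $U_l$ with $\mathsf Y=\mathsf Q_{l+1}$. This gives
$$
\Phi_{l+1}=\langle\mathsf M_l\xi_l,\mathsf Q_{l+1}\mathsf M_l\xi_l\rangle\le\mathsf K^2\Phi_l .
$$

Finally, let $w_\zeta$ be the vector determined by label $\zeta$. We may take it to be a unit vector. Apply $(*)$ in the variable $U_j$ with
$$
\mathsf Y=D\sum_\zeta|\zeta\rangle\langle\zeta|\otimes|w_\zeta^{\otimes m}\rangle\langle w_\zeta^{\otimes m}|,\qquad\operatorname{tr}_{\mathsf S}\mathsf Y=D\cdot I .
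$$
We obtain $D\,\mathbb E|w_\zeta^*u_j|^{2m}\le\mathsf K\Phi_j\le\mathsf K^{2J}\le2^m$. By Markov's inequality, alignment has probability at most $64^m2^m/256^m=2^{-m}\le\delta$. ∎

### B.3 Proof of Lemma 4

At a given point, put $[\phi]_k=\sum_{j=0}^3\ell_k^j\|\nabla^j\phi\|/j!$. By the Leibniz rule, this quantity is submultiplicative. The function $\tau_v$ and its first three derivatives are $O(\|v\|)$. Hence $[P_i]_k=O(2^k)$ when $k(i)=k$.

For a node $a$ of height $l>k$,
$$
[\theta(p_{a'})]_k+[1-\theta(p_{a'})]_k\le1+O(\ell_k/\ell_{l-1}).
$$
The product of these bounds over $l>k$ is $O(1)$. Induction up the tree gives
$$
\sum_{k(i)=k}[\pi_i]_k=O(1),\qquad\|\nabla^jR_k\|=O(2^k\ell_k^{-j})\quad(0\le j\le3). \tag{9}
$$
Also $\|\nabla S_k\|=O(2^{k/8})$ and $\|\nabla^2S_k\|=O(1/\ell_k)$. Summing over $k$ proves the bounds on $\mathcal E$.

Let $\Gamma_h$ be a summand of $\Gamma$ of height $k$. We show that
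$$
|h|=O(2^{k/4}w_h),\qquad\|\nabla^j\Gamma_h\|=O(2^{k/4}\ell_k^{2-j})\quad(j=2,3). \tag{10}
$$

If $h=-2^{k/8}R_k$, then (9) gives $[h]_k=O(2^{k/4}\ell_k)$. Moreover, $[\ell_k\chi(Z_h/\ell_k)]_k=O(\ell_k)$. Submultiplicativity and $\eta2^{k/4}\le1$ give (10).

If $h=2^{k/8}S_k$, write $w=w_h$. Then $h=\beta w$ with $\beta=4C_12^{k/4}$, and
$$
\Gamma_h=\tfrac\eta2\beta^2w^2-\beta w^2\chi(Z_h/w).
$$
The first term is quadratic, with Hessian norm $\eta\beta^2=O(2^{k/4})$. For the second, $\|\nabla^jw\|=O(w^{1-j})$, and $\|\nabla^j(Z_h/w)\|=O(w^{-j})$ wherever $|Z_h|\le2w$. Its $j$-th derivative is thus $O(\beta w^{2-j})$. Since $w\ge\ell_k$, (10) follows.

Summing (10) gives $\|\nabla^2\Gamma\|=O(2^{K/4})$ and $\|\nabla^3\Gamma\|=O(\sum_k2^{-5k/8})=O(1)$. ∎

### B.4 Proof of Lemma 5

Since $L\lambda\gamma=256\epsilon$, it suffices to prove $\|\nabla\bar{\mathcal E}\|\ge1/128$. In $\bar{\mathcal E}$ we have $p=q$, and the hypothesis gives $q_T\le\frac12$. For a node $i$ of height $k$, put $u=X_i/\ell_k$. Then
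$$
-\nabla_{X_i}\bar{\mathcal E}=\frac{D_i}{\ell_k}\nabla\tau_{a_i}(u)-\nu_ku,\qquad
\nu_k=\frac1{16}\Big(1+\frac{\|X^{(k)}\|^2}{r_k^2}\Big)^{-1/2}. \tag{11}
$$

Suppose first that $\|X^{(k)}\|\ge r_k$ for some $k$. Then $\|\nabla S_k\|\ge r_k/(32\ell_k)=2C_12^k/\ell_k$. By Lemma 1(a) and $\|\nabla\tau_{a_i}\|\le1$, the contribution of $F$ to the gradient in $X^{(k)}$ has norm at most $C_12^k/\ell_k$. Hence $\|\nabla\bar{\mathcal E}\|\ge1$.

Otherwise every $\nu_k$ lies in $[\frac1{32},\frac1{16}]$. Take the node $i$ given by Lemma 1(b). Write $\tau=q_i\le\frac12$, $w=\sqrt{1+\|u\|^2}$ and $e=a_i-u/w$. We have $\nabla\tau_{a_i}(u)=(a_i-\tau u/w)/w$ and $1-\tau^2\ge w^{-2}$. Therefore
$$
\langle\nabla\tau_{a_i}(u),e\rangle=\frac{1-\tau^2-\tau/w^2}w\ge\frac1{2w^3},\qquad
\langle-u,e\rangle=(1-\tau)w-\frac1w\ge\frac w2-\frac1w .
$$
Recall that $D_i\ge\ell_k$. If $w\le2$, the inner product of (11) with $e$ is at least $\frac1{16}-\frac1{32}$. If $w\ge2$, it is at least $\frac1{64}$. Since $\|e\|\le2$, the claim follows. ∎

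### B.5 Classical Algorithms with Real-Valued Queries

Fix the internal randomness of a classical Borel algorithm, including any seeds it draws. The distribution in Appendix A is finite, so the algorithm has finitely many possible queries and is covered by Definition 3.

For the distribution in Theorem 1, we construct finite-valued algorithms whose transcripts converge in probability to the true transcript. Suppose this has been done for the first $t-1$ rounds. By Lusin's theorem, the next query rule agrees, with probability arbitrarily close to one, with a continuous compactly supported map. Apply a fine rounding of that map to a sufficiently accurate approximate transcript. Along a diagonal sequence, the resulting queries converge in probability. So do their finely rounded answers, because each oracle is continuous in the query.

The same argument applies to the output. The condition $\|\nabla H(\hat x)\|<2\epsilon$ is open in $\hat x$, so the upper bound of $1/10$ on its probability passes to the limit. ∎
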